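# The algebraic degree of reference priors for discrete graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

Consonni & Leucari (2005) obtained an explicit reference prior for a mixed parameterisation of a decomposable graphical model. We determine how far this can be extended. For an arbitrary graph, the corresponding prior, as a function of a non-empty mean component, is algebraic of degree exactly twice the maximum likelihood degree. It can be written by means of radicals, exponentials, logarithms and primitives if and only if the graph is decomposable. Both facts rest on a property of exponential families: the cell probabilities are rational functions of the mean parameter and one further number, the determinant of the variance function. We prove this property for every hierarchical log-linear model, and for every natural exponential family with finite lattice support and generic weights.

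*Some key words:* Generalised variance; Jeffreys prior; Maximum likelihood degree; Mixed parameterisation; Non-decomposable model.

## 1 Introduction

This paper gives an exact lower bound on the complexity of reference priors for contingency tables.

Consonni & Leucari (2005) split the parameter of a binary decomposable model into a mean component and a canonical component. The mean component enters their reference and Jeffreys priors through the determinant of a variance function, called the generalised variance, which they can handle explicitly. Consonni & Massam (2007) treat polytomous variables and other groupings, again for decomposable graphs. For general hierarchical models, Massam et al. (2009) work with conjugate priors in terms of canonical parameters or joint cell probabilities.

The limits of explicit calculation are better understood for maximum likelihood. Geiger et al. (2006) showed that the estimate is a rational function of the data only for decomposable graphs. Its algebraic degree, the maximum likelihood degree, is studied by Améndola et al. (2019, 2025). These results do not settle the question for priors, because a determinant may be simpler than the quantities from which it is computed. An information determinant with this property is exhibited in § 4.

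Our main result, Proposition 3, is that no such simplification occurs for the generalised variance of a hierarchical log-linear model: it takes different values at all the complex solutions of the generic likelihood equations. Proposition 4 gives the same conclusion for any finite lattice support with generic weights. To our knowledge, the degree of the generalised variance had not been determined for any non-decomposable graph.

In § 3 we deduce the exact degree of the reference prior for every graph and any numbers of levels. We then show that, as a function of the mean component, it has a closed form only in the decomposable case.

## 2 The generalised variance of a discrete exponential family

### 2.1 *Graphical models*

We follow the terminology of Lauritzen (1996). Let $\mathcal G=(V,E)$ be an undirected graph with cliques $C_1,\dots,C_k$. It is decomposable if and only if it has no chordless cycle of length four or more. The variable $X_v$ takes values in $\{0,\dots,r_v\}$, with $r_v\ge1$. The model $\mathcal M(\mathcal G)$ consists of the positive distributions that factorise over the cliques.

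For a non-zero cell $j=(j_v:v\in V)$ put $D(j)=\{v:j_v\neq0\}$ and

$$Y(j)=1\{X_v=j_v\ \text{for all } v\in D(j)\}.\tag{1}$$

Let $\mathcal I(\mathcal G)$ be the set of non-zero cells for which $D(j)$ is complete. Then $\mathcal M(\mathcal G)$ is a minimal exponential family with canonical statistic $\{Y(j):j\in\mathcal I(\mathcal G)\}$. We write $\theta(j)$ and $\mu(j)$ for its canonical and mean parameters. Every hierarchical log-linear model arises in the same way from a collection of the statistics (1); see Massam et al. (2009).

### 2.2 *Exponential family representation*

Let $\mathcal Y\subset\mathbb Z^d$ be a finite set whose differences generate $\mathbb Z^d$, and give each $y\in\mathcal Y$ a weight $c(y)>0$. We call the natural exponential family with probabilities proportional to $c(y)\exp(\theta^{\rm T}y)$ a *lattice family*. Put $z_j=e^{\theta_j}$ and $Z(z)=\sum_y c(y)z^y$. The mean, the variance and the generalised variance are

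$$\mu_j=\frac{z_j}{Z}\frac{\partial Z}{\partial z_j},\qquad \Sigma_{jl}=z_l\frac{\partial\mu_j}{\partial z_l},\qquad \Delta=\det\Sigma .\tag{2}$$

The Jeffreys prior for $\mu$ has density proportional to $\Delta^{-1/2}$.

Since $\Delta>0$ for positive $z$, the functions $\mu_1,\dots,\mu_d$ are algebraically independent. The field of rational functions $\mathbb C(z)$ is therefore a finite extension of $\mathbb C(\mu)$. Its degree $N$ is the *maximum likelihood degree*, that is the number of complex solutions of the likelihood equations $\mu(z)=\mu$ for generic $\mu$. The *group of the family* is the Galois group of the normal closure of this extension. The *degree* of an algebraic function of $\mu$ is its degree over $\mathbb C(\mu)$.

Fix an algebraically closed field containing $\mathbb C(\mu)$. A *branch* is a solution of the likelihood equations in this field, with $z_1\cdots z_dZ(z)\ne0$. The $N$ branches correspond to the embeddings of $\mathbb C(z)$ over $\mathbb C(\mu)$. Hence each value of $\Delta$ is taken on exactly $[\mathbb C(z):\mathbb C(\mu,\Delta)]$ branches.

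We call a lattice family *triangular* if the points of $\mathcal Y$ have non-negative coordinates, $0\in\mathcal Y$, and for each $j$ some point of $\mathcal Y$ has $y_j=1$ and $y_{j+1}=\dots=y_d=0$. No condition is placed on the weights.

**Proposition 1.** *Any collection of the statistics (1), suitably ordered, generates a triangular family, whatever positive weights are given to the cells. In particular, every hierarchical log-linear model is triangular.*

*Proof.* Order the statistics by increasing $|D(j)|$. All of them vanish at $X=0$. At $X=j$ we have $Y(j)=1$, while $Y(j')=1$ requires that $j'=j$ or that $D(j')$ be a proper subset of $D(j)$. Thus all the statistics after $Y(j)$ vanish there. $\square$

### 2.3 *Branches near a facet*

Consider a facet of the convex hull of $\mathcal Y$. An affine change of lattice coordinates leaves $\Delta$, $\mathbb C(z)$ and $\mathbb C(\mu)$ unchanged, so we may suppose that $y_d\geq0$ on $\mathcal Y$ and that the facet is $y_d=0$. Write $z'=(z_1,\dots,z_{d-1})$, and similarly for other vectors. Then

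$$Z(z)=Z_0(z')+z_d^hZ_h(z')+\dots+z_d^HZ_H(z'),\qquad 1\le h\le H,$$

where $Z_0$, $Z_h$ and $Z_H$ are non-zero Laurent polynomials. Let $\mu^0(z')$ and $\Delta_0(z')$ be obtained by applying (2) to $Z_0$, with $\Delta_0=1$ if $d=1$. The facet has dimension $d-1$, so $\Delta_0$ is not identically zero.

Let $\mathbb K$ be the algebraic closure of $\mathbb C(\mu')$. We take branches in the field of Puiseux series in $\mu_d$ with coefficients in $\mathbb K$. This field is algebraically closed, and the derivatives $\partial_l=\partial/\partial\mu_l$ act on it term by term. The *order* of a series is its smallest exponent, and $o(1)$ denotes a series with positive exponents only.

We call a branch *principal* if, for some $\xi'\in(\mathbb K\setminus\{0\})^{d-1}$ with $Z_0(\xi')\ne0$,

$$z'=\xi'+o(1),\qquad z_d=o(1),\qquad \mu^0(\xi')=\mu'.\tag{3}$$

Thus a principal branch tends to a solution of the likelihood equations of the facet. The next result shows that these branches can be recognised from $\Delta$ alone.

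**Proposition 2.** *For a lattice family and a facet as above, the following hold.*

(i) *On every branch, $\mu_d/\Delta$ has no negative exponents. Its constant term is non-zero if and only if the branch is principal.*

(ii) *On a principal branch, $z_d$ has order $1/h$ and the constant term of $\mu_d/\Delta$ is $1/\{h\Delta_0(\xi')\}$.*

(iii) *If $h=1$, every solution $\xi'$ of $\mu^0(\xi')=\mu'$ arises from exactly one principal branch.*

*Proof.* Write an arbitrary branch as $z_j=\xi_j\mu_d^{w_j}\{1+o(1)\}$, with $\xi_j\in\mathbb K\setminus\{0\}$ and $w_j\in\mathbb Q$. Put $W_{jl}=\partial_lz_j/z_j$. Differentiating the likelihood equations gives $\Sigma W=I$, so $W$ is symmetric and $\det W=1/\Delta$. Termwise differentiation gives

$$W_{jl}=\partial_l\xi_j/\xi_j+o(1)\quad(l<d),\qquad \mu_dW_{jd}=w_j+o(1).$$

For $j<d$, symmetry gives $\mu_dW_{jd}=\mu_dW_{dj}=o(1)$, and hence $w_j=0$. Multiplying the last column of $W$ by $\mu_d$ and taking determinants, we obtain

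$$\frac{\mu_d}{\Delta}=w_d\det\left(\frac{\partial_l\xi_j}{\xi_j}\right)_{j,l<d}+o(1).\tag{4}$$

Suppose that the constant term in (4) is non-zero. Then $w_d\ne0$, and $\xi_1,\dots,\xi_{d-1}$ are algebraically independent over $\mathbb C$ because their Jacobian is non-zero. In particular $Z_0(\xi')\ne0$ and $Z_H(\xi')\neq0$. If $w_d<0$, the last likelihood equation gives $\mu_d=H+o(1)$, which is false. Thus $w_d>0$. The constant terms of the other equations now give $\mu^0(\xi')=\mu'$, so the branch is principal.

Conversely, assume (3). The coordinates of $\xi'$ are algebraically independent because those of $\mu'$ are. Hence $Z_h(\xi')\ne0$ and $\Delta_0(\xi')\neq0$. The last likelihood equation reads

$$\mu_d=hz_d^h\{Z_h(\xi')/Z_0(\xi')+o(1)\},$$

so $w_d=1/h$. Differentiating $\mu^0(\xi')=\mu'$ shows that the determinant in (4) equals $1/\Delta_0(\xi')$. This proves (i) and (ii).

For (iii), regard $z\mapsto\mu(z)$ as a rational map over $\mathbb K$. It is regular at $(\xi',0)$, where its value is $(\mu',0)$. Its Jacobian matrix there is block triangular, with determinant

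$$\frac{\Delta_0(\xi')Z_1(\xi')}{\xi_1\cdots\xi_{d-1}Z_0(\xi')}\ne0 .$$

The map therefore has a two-sided inverse in formal power series at this point. Substituting the increment $(0,\dots,0,\mu_d)$ into the inverse gives a branch of the form $(\xi',0)+o(1)$, and shows that there is no other. $\square$

The lifting of solutions from a facet by a block triangular Jacobian, as in (iii), is used by Améndola et al. (2025). The simple vanishing of $\Delta$ at a facet is familiar for the real, positive branch from toric Kähler geometry (Abreu, 1998). What we need in addition is the converse in (i), which applies to every complex branch.

### 2.4 *Triangular families*

**Proposition 3.** *For every triangular family, and in particular for every hierarchical log-linear model, $\Delta$ takes $N$ different values on the $N$ branches. Equivalently,*

$$\mathbb C(z)=\mathbb C(\mu,\Delta).\tag{5}$$

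*Proof.* We use induction on $d$, the case $d=0$ being trivial. For $d\ge1$, the points with $y_d=0$ form a triangular family of dimension $d-1$. They therefore span a facet, and $h=1$.

By Proposition 2(iii), the principal branches correspond bijectively to the branches $\xi'$ of the facet family. In particular there is at least one. On these branches $\mu_d/\Delta$ has constant terms $1/\Delta_0(\xi')$, which are non-zero and, by the induction hypothesis, all different. On every other branch the constant term is zero.

The value of $\Delta$ on a principal branch is thus taken on no other branch. Hence $[\mathbb C(z):\mathbb C(\mu,\Delta)]=1$. $\square$

**Corollary 1.** *For a triangular family with $d\ge1$, the generalised variance has degree $N$ and the Jeffreys density $\Delta^{-1/2}$ has degree $2N$. Moreover there are rational functions $\rho_{ji}$ such that*

$$e^{\theta_j}=\sum_{i=0}^{N-1}\rho_{ji}(\mu)\,\Delta(\mu)^i\qquad(j=1,\dots,d).\tag{6}$$

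*Proof.* In view of (5), we need only show that $\Delta$ is not a square in $\mathbb C(z)$. The branch constructed in Proposition 2(iii) is an ordinary power series in $\mu_d$. On this branch every non-zero element of $\mathbb C(z)$ has integer order, so every non-zero square has even order, whereas $\Delta$ has order one. $\square$

By (6), a single value of the unnormalised prior density $\Delta^{-1/2}$, taken at the sample mean, yields the fitted probabilities by arithmetic alone. The only exceptions are sample means on the boundary of the mean space or at a pole of some $\rho_{ji}$.

### 2.5 *General supports*

For a face $F$ of the convex hull of $\mathcal Y$, put $Z_F(z)=\sum_{y\in F\cap\mathcal Y}c(y)z^y$. Call the weights *non-degenerate* if, for every proper face $F$, the function $Z_F$ and its gradient have no common zero in $(\mathbb C\setminus\{0\})^d$. For each support this holds outside a proper algebraic set of weights (Gelfand et al., 1994, Ch. 10).

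We shall use residues of the identity

$$\sum_{j=1}^d\mu_j\frac{dz_j}{z_j}=\frac{dZ}{Z}.\tag{7}$$

Such residues locate the hyperplanes along which solutions of likelihood equations escape; compare Sattelberger & van der Veer (2023).

**Proposition 4.** *Equation (5) holds for every lattice family with non-degenerate weights.*

*Proof.* Let $z$ and $\tilde z$ be two branches with the same value of $\Delta$, taken in the normal closure $\mathbb E$. Let $T$ be the normalisation in $\mathbb E$ of the projective space with affine coordinates $\mu$. For a prime divisor of $T$, let $w$ and $\tilde w$ be the vectors of orders of $z$ and $\tilde z$ along it. We claim that $w=\tilde w$.

Suppose first that the divisor lies over the hyperplane at infinity. Divide (7) by $\mu_1$ and take residues. This gives $\sum_jw_j\mu_j/\mu_1=0$ on the divisor. The ratios $\mu_j/\mu_1$ are linearly independent there, so $w=0$. Likewise $\tilde w=0$.

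On any other divisor $\mu$ is regular, and its restriction $\bar\mu$ has transcendence degree $d-1$. By symmetry we may assume that $w\neq0$. Let $F$ be the proper face on which $w^{\rm T}y$ is smallest. Take a local equation $t$ of the divisor and let $\xi_j$ be the restriction of $t^{-w_j}z_j$. The leading terms of the likelihood equations give

$$\xi_j\frac{\partial Z_F}{\partial z_j}(\xi)=\bar\mu_jZ_F(\xi)\qquad(j=1,\dots,d).$$

By the Nullstellensatz, non-degeneracy persists over every extension of $\mathbb C$, so $Z_F(\xi)\ne0$. It follows that $\bar\mu$ is an affine combination of points of $F$. Hence $F$ is a facet, and the divisor lies over its hyperplane.

Pass to the coordinates of § 2.3, in which $w=(0,\dots,0,w_d)$ with $w_d>0$. Up to a positive factor, the order along the divisor is induced by an embedding of $\mathbb E$ in the field of Puiseux series. Under this embedding $z$ satisfies (3). By Proposition 2(i), $\tilde z$ is also principal, and Proposition 2(ii) gives $w=\tilde w$. This proves the claim.

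Each ratio $\tilde z_j/z_j$ has no poles on the normal projective variety $T$, so it is a constant $\zeta_j$. Then $\mu(\zeta z)=\mu(z)$ identically, where the product is taken coordinatewise. Consequently $Z(\zeta z)/Z(z)$ is constant, and $\zeta^y$ is the same for all $y\in\mathcal Y$. The differences of $\mathcal Y$ generate $\mathbb Z^d$, so every $\zeta_j=1$ and $\tilde z=z$. $\square$

For a complete graph, Consonni & Leucari (2005, eq. (26)) write $\Delta$ as a product of affine functions of $\mu$. We can now say when a formula of this kind exists.

**Corollary 2.** *For a lattice family that is triangular or has non-degenerate weights, the following are equivalent:* (a) $N=1$; (b) *$\Delta$ is a rational function of $\mu$;* (c) *$\Delta$ is a product of integer powers of affine functions of $\mu$.*

*Proof.* Statements (a) and (b) are equivalent by (5), and (c) implies (b). Assume (b), and let $\Delta$ have order $m\ne0$ along an irreducible hypersurface of $\mathbb C^d$. Since $N=1$, the $z_j$ are rational in $\mu$. Let $w$ be their vector of orders along the hypersurface, and let $w_0$ be the order of $Z$. The residue of (7) gives $w^{\rm T}\mu=w_0$ on the hypersurface.

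If $w=0$, then $w_0=0$. Both $\Sigma$, by (2), and $\Sigma^{-1}=(\partial_lz_j/z_j)$ are then regular along the hypersurface, contradicting $m\neq0$. Hence $w\ne0$ and the hypersurface is a hyperplane. This gives (c). $\square$

An analogous product form for the maximum likelihood estimate itself, when $N=1$, is due to Huh (2014).

## 3 Reference priors for general discrete graphical models

### 3.1 *Closed forms*

We adopt Liouville's notion of an explicit formula. An analytic function of $\mu$ has a *closed form* if, on some connected open set, it belongs to the last of a chain of fields of meromorphic functions

$$\mathbb C(\mu)=\mathbb F_0\subseteq\dots\subseteq\mathbb F_m,\qquad \mathbb F_{i+1}=\mathbb F_i(g_i),$$

where either all the $\partial_lg_i$ or all the $\partial_lg_i/g_i$ belong to $\mathbb F_i$. This allows arbitrary constants, arithmetic, radicals, exponentials, logarithms and primitives, nested in any way. Trigonometric functions and the normal distribution function are therefore included.

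The following fact is classical (Khovanskii, 2014); we include the short proof.

**Proposition 5.** *If an algebraic function of $\mu$ has a closed form, then its minimal polynomial over $\mathbb C(\mu)$ has a solvable Galois group.*

*Proof.* Suppose that $g_i$ is algebraic over $\mathbb F_i$, of degree $r$. In the first case $g_i-{\rm trace}(g_i)/r$ has zero derivatives, and in the second case $g_i^r/{\rm norm}(g_i)$ does. Thus every step of the chain is purely transcendental or cyclic.

Let $\Gamma_i$ be the Galois group of the polynomial over $\mathbb F_i$. Then $\Gamma_{i+1}$ is normal in $\Gamma_i$ with cyclic quotient. The last term $B$ of the derived series of $\Gamma_0$ equals its own commutator subgroup, so it lies in every $\Gamma_i$. It therefore fixes the root that belongs to $\mathbb F_m$. Since $B$ is normal in the transitive group $\Gamma_0$, it fixes every root and is trivial. $\square$

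The points of $\mathcal Y$ on a face form a lattice family in the lattice generated by their differences. The inequality in the next result is Theorem 6 of Améndola et al. (2025). We also need its counterpart for groups.

**Proposition 6.** *The family on a face has maximum likelihood degree at most $N$, and its group is a quotient of a subgroup of the group of the whole family.*

*Proof.* By iteration it suffices to treat a facet, in the coordinates of § 2.3. The order of vanishing in $z_d$ is a valuation of $\mathbb C(z)$ with residue field $\mathbb C(z')$. Under reduction, $\mu_d$ becomes zero and $\mu'$ becomes $\mu^0(z')$, whose coordinates are algebraically independent. The residue field of $\mathbb C(\mu)$ is therefore $\mathbb C(\mu^0)$. The function field of the facet family lies between these two residue fields, and the residue degree is at most $N$.

Extend the valuation to the normal closure. The resulting extension of $\mathbb C(\mu^0)$ is Galois, and its group is a quotient of the decomposition group (Serre, 1979, Ch. I, § 7). It contains the normal closure for the facet family, which gives the second assertion. $\square$

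### 3.2 *Mixed parameterisation for an arbitrary graph*

Let $A$ be the set of vertices that belong to at least two cliques, and put $S_i=C_i\cap A$ and $R_i=C_i\setminus A$. Define

$$\mu_A=\{\mu(j):D(j)\subseteq A\},\qquad\theta_R=\{\theta(j):D(j)\not\subseteq A\},$$

where $j$ ranges over $\mathcal I(\mathcal G)$. For binary decomposable models, $(\mu_A,\theta_R)$ is the mixed parameterisation of Consonni & Leucari (2005). We assume that $A\neq\emptyset$, which excludes only disjoint unions of complete graphs.

Write $\Delta_A$ for the generalised variance of the model on the induced graph $\mathcal G_A$, and $m_i$ for the number of cells of the $R_i$-table. Let $N(\mathcal G)$ be the maximum likelihood degree of $\mathcal M(\mathcal G)$.

We use a result of Datta & Ghosh (1995). Suppose that the parameter groups $\phi_{(l)}$ are variation independent and the information matrix is block diagonal. If the determinant of block $l$ is $a_l(\phi_{(l)})$ times a function of the other groups, then the reference prior is proportional to $\prod_la_l^{1/2}$, for every order of the groups. The derivation of Consonni & Leucari then carries over to all graphs.

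**Proposition 7.** *For any graph $\mathcal G$ with $A\ne\emptyset$, the reference and Jeffreys priors for $(\mu_A,\theta_R)$ are*

$$\pi^R\propto\{a(\theta_R)/\Delta_A(\mu_A)\}^{1/2},\qquad\pi^J\propto b(\mu_A)^{1/2}\pi^R,\tag{8}$$

*where*

$$a(\theta_R)=\prod_{i=1}^k\prod_{x_{C_i}}p(x_{R_i}\mid x_{S_i}),\qquad b(\mu_A)=\prod_{i=1}^k\prod_{x_{S_i}}p(x_{S_i})^{m_i-1}.$$

*The function $b$ is a polynomial, and $N(\mathcal G)=N(\mathcal G_A)$.*

*Proof.* The variables in $R_i$ occur only in the factor for $C_i$, and summing them out leaves a function of the complete set $S_i$. Hence

$$p(x)=p(x_A)\prod_ip(x_{R_i}\mid x_{S_i}),$$

where the first factor ranges over $\mathcal M(\mathcal G_A)$ and the conditional distributions vary freely. The first factor has mean parameter $\mu_A$. The conditional log-odds against $x_{R_i}=0$ are a unitriangular linear transform of $\theta_R$.

The information matrix is thus block diagonal, and its first block has determinant $1/\Delta_A$. The log-odds in the slice $x_{S_i}$ contribute $p(x_{S_i})$ times a multinomial covariance matrix of order $m_i-1$. The second block therefore has determinant $ab$, which proves (8). Each $p(x_{S_i})$ is affine in $\mu_A$, so $b$ is a polynomial.

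Finally, the conditional probabilities are ratios of affine functions of $\mu$. The two fields that define $N(\mathcal G)$ arise from those for $\mathcal G_A$ by adjoining the free conditional probabilities as independent indeterminates. This does not change the degree. $\square$

### 3.3 *The lower bound*

We need two published values, both obtained by computer algebra. The binary four-cycle model has maximum likelihood degree $13$, and one of its facets has maximum likelihood degree $5$; see Geiger et al. (2006, § 4) and Améndola et al. (2025, Example 14). They are not used in parts (i) and (ii) below.

**Proposition 8.** *Let $\mathcal G$ be any graph with $A\neq\emptyset$, with any numbers of levels. Fix $\theta_R$ and regard the priors (8) as functions of $\mu_A$.*

(i) *The reference prior has degree exactly $2N(\mathcal G)$. The square of either prior has degree exactly $N(\mathcal G)$, and every $p(x_A)$ is a rational function of $\mu_A$ and this square.*

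(ii) *If $\mathcal G$ is decomposable, the square of either prior is a product of integer powers of affine functions.*

(iii) *If $\mathcal G$ is not decomposable, the reference prior has degree at least $26$, and neither prior has a closed form.*

*Proof.* The square of either prior is $1/\Delta_A$ times a non-zero polynomial in $\mu_A$. Part (i) therefore follows from Propositions 1 and 7 and Corollary 1.

If $\mathcal G$ is decomposable, the cell probabilities are ratios of products of clique and separator marginals. Thus $N(\mathcal G_A)=N(\mathcal G)=1$, and Corollary 2 gives (ii).

For (iii), let $v_1,\dots,v_n$ be a chordless cycle with $n\ge4$. Each of its vertices has two non-adjacent neighbours, so the cycle lies in $A$. Consider the cells of the $A$-table satisfying

$$x_v=0\ \text{off the cycle},\qquad x_v\in\{0,1\}\ \text{on the cycle},\qquad x_{v_i}=x_{v_{i+1}}\ \ (4\le i<n).$$

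Each condition involves one vertex or one edge. The number of violated conditions is therefore a non-negative affine function of the canonical statistic, and these cells form a face. On this face, the affine functions of the canonical statistic are exactly the sums of functions of $(x_{v_1},x_{v_2})$, $(x_{v_2},x_{v_3})$, $(x_{v_3},x_{v_4})$ and $(x_{v_4},x_{v_1})$. All weights equal one, so the face family is the binary four-cycle model. Proposition 6 gives $N(\mathcal G)\ge13$.

The group of the four-cycle model acts transitively on $13$ branches. Its order is divisible by $5$, by Proposition 6 applied to the facet of degree $5$. By a theorem of Galois, a solvable transitive group of prime degree $q$ has order dividing $q(q-1)$. Since $5$ does not divide $156$, the group of the four-cycle is not solvable. By Proposition 6, neither is the group of $\mathcal M(\mathcal G_A)$.

By Proposition 3, this last group is the Galois group of the minimal polynomial of $\Delta_A$. Proposition 5 shows that $\Delta_A$ has no closed form. A closed form for either prior would give one for $\Delta_A$ through (8). $\square$

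*Example.* Consonni & Leucari (2005) illustrate their prior with six binary risk factors for heart disease and the cliques $\{b,c\}$, $\{b,e\}$, $\{a,e\}$, $\{d,e\}$ and $\{f\}$. There $A=\{b,e\}$, and the prior has degree two in $\mu_A$.

Now add the single edge $\{a,c\}$, between smoking and physical work. Then $A=\{a,b,c,e\}$ induces a four-cycle. Labelling parameters by $D(j)$, we obtain

$$\pi^R\propto\Delta_A(\mu_A)^{-1/2}\,\frac{e^{\theta(d)+\theta(de)/2}}{(1+e^{\theta(d)})(1+e^{\theta(d)+\theta(de)})}\,\frac{e^{\theta(f)/2}}{1+e^{\theta(f)}}.$$

The first factor has degree $26$ and no closed form. The bound in Proposition 8(iii) is thus attained.

The degree can be doubly exponential in the number of variables. Add to a binary four-cycle $s$ binary vertices, each adjacent to all other vertices. The model fits a separate four-cycle in each of the $2^s$ slices, so the reference prior has degree $2\times13^{2^s}$.

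### 3.4 *Other mixed parameterisations*

Split the canonical statistic as $(Y_{(1)},Y_{(2)})$, where $Y_{(1)}$ is indexed by any non-empty subset of $\mathcal I(\mathcal G)$ and need not be a cut. The parameters $\mu_{(1)}$ and $\theta_{(2)}$ are variation independent and orthogonal, and the information for $\mu_{(1)}$ is the inverse of $\Sigma_{11}={\rm var}(Y_{(1)})$ (Barndorff-Nielsen, 1978). When $\theta_{(2)}$ is the parameter of interest, the conditional reference prior for $\mu_{(1)}$ is proportional to $(\det\Sigma_{11})^{-1/2}$ (Berger & Bernardo, 1992).

**Corollary 3.** *For every value of $\theta_{(2)}$, the degree of this conditional prior is twice the maximum likelihood degree of the submodel with $\theta_{(2)}$ held fixed. If $Y_{(1)}$ is the canonical statistic of a non-decomposable subgraph, the conditional prior at $\theta_{(2)}=0$ has no closed form, even when $\mathcal G$ is complete.*

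*Proof.* For fixed $\theta_{(2)}$, the statistic $Y_{(1)}$ follows a triangular family with variance $\Sigma_{11}$, by Proposition 1. Corollary 1 gives the first assertion. In the second case, this family at $\theta_{(2)}=0$ is the graphical model of the subgraph. The face argument in the proof of Proposition 8(iii) applies to that model. $\square$

## 4 Discussion

The factorisation of the reference prior found by Consonni & Leucari (2005) holds for every graph, but its explicit evaluation stops exactly at the decomposable ones. This conclusion concerns the density as a function of the mean component. It persists under birational changes of that component, since their Jacobians are rational. In canonical coordinates $\Delta$ is always explicit through (2), so posterior computation for a non-decomposable graph is best carried out in those coordinates.

The analogue of Proposition 3 fails for the full information determinant of a general mixed parameterisation. Parameterise a $2\times2$ table by its marginal probabilities $\mu_1,\mu_2$ and the logarithm of its odds ratio $\psi$. The cell probability $p_{11}$ solves the quadratic equation $p_{11}p_{00}-\psi p_{10}p_{01}=0$ (Plackett, 1965), whose discriminant is

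$$\delta=\{1+(\psi-1)(\mu_1+\mu_2)\}^2-4\psi(\psi-1)\mu_1\mu_2 .$$

For $\psi\ne1$ this is not a square, so $p_{11}$ has degree two. At the root, the derivative of the quadratic is $p_{00}p_{11}\sum p_{ij}^{-1}$, and its square is $\delta$. The squared Jeffreys density is therefore proportional to

$$\Big(\prod p_{ij}\Big)^{-1}\Big(\sum p_{ij}^{-1}\Big)^{-2}=\psi/\delta,$$

which is rational. Here the information determinant does not separate the two branches.

Propositions 3 and 4 leave one case open, namely degenerate weights on a support that is not triangular in any lattice coordinates. No hierarchical model is of this kind, and we do not know whether (5) can fail there.
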